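# Multiplicative Approximation of Winning Probabilities Is Hard for Every Condorcet Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplicative approximation of the probability of an election outcome when voters are independent and the number of candidates is unbounded. Each vote is a uniformly random completion of a partial order, or is drawn from a Repeated Insertion Model (RIM). For many positional scoring rules, the probability of losing is known to have a multiplicative FPRAS. We prove impossibility theorems for the other central family, the Condorcet-consistent rules. First, for *every* such rule and in both models, the winning probability is NP-hard to approximate within an exponential factor when the number of voters is odd, even if it is known to be nonzero. Second, if the rule also satisfies positive involvement, then the probability of losing is inapproximable as well, unless NP ⊆ BPP. This holds for either parity of the electorate, and even for Mallows voters with any fixed dispersion below 1. Third, in both models, the probability of Condorcet's paradox has an FPRAS for an even number of voters and is NP-hard to approximate for an odd number. We also show that neither the parity assumption of the first result nor the axiom of the second can simply be dropped.

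## Introduction

When the preferences of voters are uncertain, an election has a distribution over outcomes. Computing the probability that a candidate wins is typically #P-hard, while sampling estimates it with a small additive error (Bachrach, Betzler, and Faliszewski 2010; Hazon et al. 2012). An additive estimate says little about an unlikely event. Conditioning on such an event, or comparing two of them, calls for a *multiplicative* guarantee.

Kenig and Kimelfeld (2019) studied such guarantees for uniform completions of partial orders and for RIM voters. They pointed out that a multiplicative approximation reveals whether a probability is zero. Hence, it inherits the hardness of the *possible winner* problem (Konczak and Lang 2005). For positional scoring rules, the zero test for the probability of *losing* is easy. They gave an FPRAS for this probability, for almost-constant scoring rules over partial orders and for all scoring rules over RIM. Imber and Kimelfeld (2021) obtained similar results in a model of random attendance, including an FPRAS for the probability that a candidate is not the Condorcet winner. Their inapproximability results also come from the zero test.

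Two questions arise. Is the zero test the only obstacle to multiplicative inference? And can such inference be combined with Condorcet's principle, which requires electing a candidate who beats every opponent by a majority?

The possible winner problem is NP-complete for several Condorcet-consistent rules, with a separate reduction for each (Xia and Conitzer 2011). This does not exclude a better designed rule. In fact, the decision problems give reasons for hope: possible Condorcet winners can be found in polynomial time, and so can necessary winners under maximin.

Our main contribution is a negative answer to both questions. In both models, **no Condorcet-consistent rule has an approximable winning probability**, under standard complexity assumptions. The rule need not be anonymous, neutral, monotone, or even computable. The hard instances have an odd number of voters, and their zero test is trivial.

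The difficulty is that the rule may behave arbitrarily on profiles without a Condorcet winner. The reduction must therefore make these profiles much rarer than the exponentially rare event that encodes a solution. For an even number of voters, we show that this cannot be done. For an odd number, we construct voters who seldom depart from their usual ranking. As long as at most $k$ of them do so, a Condorcet winner exists, whichever completions they choose.

We then turn to losing. A rule satisfies *positive involvement* if a winner cannot be turned into a loser by an additional voter who ranks her first. All scoring rules have this property. We show that Condorcet consistency, positive involvement, and an FPRAS for losing are incompatible unless NP ⊆ BPP, whereas any two of them are compatible. This holds over partial orders and over Mallows voters with a fixed dispersion below 1. The lower bound covers maximin, and it extends to the Schulze, ranked pairs and Copeland rules.

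Finally, we consider *Condorcet's paradox*, the event that no Condorcet winner exists. Its probability has a long literature, mostly on formulas and asymptotics for specific distributions (Gehrlein 2006; Caizergues et al. 2025). In both models, we show that its approximability is determined by the parity of the number of voters.

Results that apply to all Condorcet-consistent rules are known in axiomatic social choice (Moulin 1988) and in preference elicitation (Shah and Yu 2026). We are not aware of one for the computational complexity of winning probabilities. Our reductions use two established ideas. Covering problems can be encoded in pairwise margins (Bartholdi, Tovey, and Trick 1989; Xia and Conitzer 2011), and a count can be made to concentrate on optimal solutions (Jerrum, Valiant, and Vazirani 1986).

## Preliminaries

### Elections and Voting Rules

There are $m$ candidates and $n$ voters. A *profile* $\mathbf T=(\succ_1,\dots,\succ_n)$ consists of a total order of the candidates for each voter. A *voting rule* $r$ assigns to every profile a nonempty set $r(\mathbf T)$ of winners.

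The *margin* $M(x,y)$ is the number of voters who prefer $x$ to $y$, minus the number who prefer $y$ to $x$. We say that $x$ *beats* $y$ if $M(x,y)>0$. A *Condorcet winner* beats every other candidate. A rule is *Condorcet-consistent* if $r(\mathbf T)=\{x\}$ whenever $x$ is the Condorcet winner of $\mathbf T$. For example, *maximin* elects the candidates $x$ that maximize $\min_{y\ne x}M(x,y)$. *Copeland* elects those with the most pairwise victories, counting a tie as a half.

A candidate $x$ is *defensible* if for every $y$ there is a $y'$ with $M(y',y)\ge M(y,x)$ (Kasper, Peters, and Vermeulen 2019; Holliday 2024). We call a rule *defensible* if it elects only defensible candidates. Such a rule is Condorcet-consistent: taking $y$ to be the Condorcet winner excludes everyone else. Maximin, Split Cycle, Schulze and ranked pairs are defensible (Holliday 2024).

**Lemma 1.** (Pérez 1995; see Holliday 2024, Lemma 2) *Every Condorcet-consistent rule that satisfies positive involvement is defensible.*

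We set margins with the following standard construction.

**Lemma 2.** (McGarvey 1953) *Consider a profile and antisymmetric integer targets for its margins, given in unary. In polynomial time, we can add votes so that $n$ has a prescribed parity and every margin is within 1 of its target. Targets of the prescribed parity are met exactly.*

*Proof.* Add one vote if the parity is wrong. Let $\rho$ be an order of the candidates other than $x$ and $y$. The two votes $x\succ y\succ\rho$ and $\mathrm{reverse}(\rho)\succ x\succ y$ increase $M(x,y)$ by 2 and cancel on all other pairs. Repeat as needed. □

### Probabilistic Voting Profiles

Voters are always independent. In a *partial profile*, each voter has a partial order and casts one of its linear extensions, chosen uniformly at random.

In a *RIM profile* (Doignon, Pekeč, and Regenwetter 2004), each voter has a reference ranking $\sigma_1,\dots,\sigma_m$ and rational insertion probabilities $\Pi(i,j)$, written in binary. The vote is built in $m$ independent steps. Step $i$ inserts $\sigma_i$ at position $j\le i$ of the current list with probability $\Pi(i,j)$, where position 1 is the top.

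A *Mallows* voter with dispersion $\phi$ (Mallows 1957) is the special case
$$\Pi(i,j)=\frac{\phi^{i-j}}{1+\phi+\dots+\phi^{i-1}}.$$
Equivalently, a ranking with $d$ inversions relative to the reference has probability proportional to $\phi^d$.

We write $\mathrm{Win}(c)$ for the event $c\in r(\mathbf T)$, $\mathrm{Lose}(c)$ for its complement, and $\mathrm{Paradox}$ for the event that $\mathbf T$ has no Condorcet winner.

All approximations below are multiplicative. An estimate of $p$ is *within a factor* $F$ if it lies in $[p/F,\,pF]$. A randomized algorithm must achieve this with probability at least $3/4$. An *FPRAS* achieves the factor $1+\epsilon$ with probability $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. The following results are known.

**Theorem 1.** (Konczak and Lang 2005; Xia and Conitzer 2011) *Given a partial profile and a candidate $c$, one can decide in polynomial time whether $c$ is the Condorcet winner in some completion, and whether $c$ is a maximin winner in every completion.*

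**Theorem 2.** (Kenig and Kimelfeld 2019) *For plurality, and for $k$-approval and $k$-veto with fixed $k$, there is an FPRAS for $\Pr(\mathrm{Lose}(c))$ over partial profiles and over RIM profiles.*

## Main Results

**Theorem 3.** *Let $r$ be any Condorcet-consistent rule. It is NP-hard to approximate $\Pr(\mathrm{Win}(c))$ within a factor $2^{m/3}$, for odd $n$, over each of the following:*

1. *partial profiles in which every vote is a total order or a disjoint union of two chains;*
2. *RIM profiles in which a Condorcet winner exists with probability 1.*

*This holds even under the promise that $\Pr(\mathrm{Win}(c))>0$.*

The proof uses $r$ only on profiles that have a Condorcet winner. It therefore also applies to unique winners, to random tie-breaking, and to the probability of being the Condorcet winner. By Theorem 1, the last of these has a tractable zero test on all partial profiles.

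**Theorem 4.** *Let $r$ be a defensible rule, for instance any Condorcet-consistent rule with positive involvement. Fix $\epsilon>0$, a rational $\phi\in(0,1)$, and the parity of $n$. Unless NP ⊆ BPP, neither $\Pr(\mathrm{Lose}(c))$ nor $\Pr(\mathrm{Win}(c))$ can be approximated within a factor $2^{m^{1-\epsilon}}$ in randomized polynomial time. This holds over partial profiles, and over Mallows voters with the common dispersion $\phi$. The claim about losing also holds for Copeland.*

**Theorem 5.** *Over partial profiles, and over RIM profiles, $\Pr(\mathrm{Paradox})$:*

1. *has an FPRAS when $n$ is even;*
2. *is NP-hard to approximate within a factor $2^{m/3}$ when $n$ is odd.*

Two rules show why Theorem 3 needs odd $n$, and why Theorem 4 needs more than Condorcet consistency. Both elect the Condorcet winner when there is one. Otherwise, $r_{\rm all}$ elects every candidate. The rule $r_{\rm par}$ counts the inversions of all votes relative to a fixed order $c_1,\dots,c_m$. It elects $c_1$ if the total is even and $c_2$ if it is odd.

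**Theorem 6.**

1. *Under $r_{\rm all}$ and for even $n$, $\Pr(\mathrm{Win}(c))$ has an FPRAS over partial profiles and over RIM profiles.*
2. *Under $r_{\rm par}$, $\Pr(\mathrm{Lose}(c))$ has an FPRAS over partial profiles and over Mallows voters with a fixed dispersion.*

**Corollary 1.** *Consider partial profiles, or Mallows voters with a fixed rational dispersion in $(0,1)$. Unless NP ⊆ BPP, no rule has all three of Condorcet consistency, positive involvement, and an FPRAS for losing. Every two of these are satisfied by some rule.*

The three witnesses are maximin, plurality and $r_{\rm par}$. The next three sections prove the theorems for partial profiles. The section after them treats RIM and Mallows voters.

## The Probability of Winning

We reduce from Set Cover. The input is a universe $U=\{u_1,\dots,u_q\}$, sets $A_1,\dots,A_t$ whose union is $U$, and a number $1\le k\le t$. The question is whether $k$ of the sets cover $U$.

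Let $N$ be the size of the instance, which we may assume is large. Let $L=N^\gamma$ for a sufficiently large constant $\gamma$. Here and in the next section, $o(L)$ stands for a quantity bounded by $N^C\log L$, where the constant $C$ does not depend on $\gamma$. Multiplying such a quantity by $k$ preserves this form.

### The Construction

The *main* candidates are the elements of $U$, a candidate $a$, and a candidate $z$. We also write $u_{q+1}$ for $z$, and note that it belongs to no set. There are two chains $D$ and $D'$ of $L$ dummy candidates each, so $m=2L+q+2$.

For each $i\le t$ there is a *set voter*, whose partial order consists of the two mutually incomparable chains
$$a\succ A_i\succ D\qquad\text{and}\qquad D'\succ (U\setminus A_i)\succ z .$$
Subsets of $U$ are listed by increasing index.

Consider the completion in which every set voter puts the entire first chain above the second. By Lemma 2, we add total orders so that $n$ is odd and this *base profile* has the margins
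$$
\begin{aligned}
M(a,u_j)&=2k-1 &&(1\le j\le q+1),\\
M(u_j,u_l)&=1 &&(1\le j<l\le q+1),\\
M(x,d)&=2t+1 &&(x\text{ main},\ d\text{ dummy}).
\end{aligned}
$$
Each set voter can change a margin by at most 2. Hence, in every completion, the main candidates beat the dummies.

A set voter is *active* if some main candidate of her second chain precedes some main candidate of her first chain. She is *fully active* if the entire second chain precedes the first. An inactive voter orders the main candidates as in the base profile.

An active voter may interleave her two chains in many ways. The key fact is that none of these creates a paradox, provided that few voters are active.

**Lemma 3.** *Let $S$ be the set of active voters in a completion, and suppose that $|S|\le k$.*

1. *A Condorcet winner exists, and it is a main candidate.*
2. *If it is $z$, then the sets $A_i$ with $i\in S$ cover $U$.*
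3. *If $S$ consists of $k$ fully active voters whose sets cover $U$, then it is $z$.*

*Proof.* Call $u_j$, for $j\le q+1$, a *challenger* if it beats $a$. This requires $k$ set voters to rank $u_j$ above $a$. Each of them is active and has $u_j$ in her second chain. Hence, $u_j$ is a challenger exactly when $|S|=k$ and every $i\in S$ satisfies $u_j\notin A_i$ and $u_j\succ_i a$.

If there is no challenger, then $a$ is the Condorcet winner, since $n$ is odd. Otherwise, let $u_j$ be the challenger of least index. Every active voter has $u_j$ in her second chain and ranks it above her entire first chain. So every comparison involving $u_j$ and a main candidate either agrees with the base profile or has changed in favor of $u_j$. In particular, $u_j$ beats $u_l$ for all $l>j$.

Now let $l<j$. Suppose that $u_l\notin A_i$ for all $i\in S$. Then $u_l\succ_i u_j\succ_i a$ for all $i\in S$, so $u_l$ is a challenger, contrary to the choice of $j$. Thus $u_l\in A_i$ for some $i\in S$. This voter ranks $u_l$ above $u_j$ in the base profile, and below $u_j$ now. Therefore $M(u_j,u_l)\ge -1+2=1$.

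We conclude that $u_j$ is the Condorcet winner, and that $u_1,\dots,u_{j-1}$ are covered. This proves the first two claims. Under the hypothesis of the third, $z$ is the only challenger. □

### Analysis

A set voter has at least $\binom{2L}{L}\ge 4^L/(2L+1)$ completions, and at most $2^m$. If she is active, then all of $D'$ precedes all of $D$, so her vote is determined by the positions of the main candidates. Hence, she is active with probability at most
$$\alpha=(2L+1)\,m^{q+2}\,4^{-L}=4^{-L}2^{o(L)} .$$
She is fully active with probability at least $2^{-m}$.

*Proof of Theorem 3(1).* Suppose that $k$ sets cover $U$. If their voters are fully active and the other set voters are inactive, then $z$ is the Condorcet winner by Lemma 3. Thus
$$\Pr(\mathrm{Win}(z))\ \ge\ 2^{-mk}(1-t\alpha)\ =\ 4^{-kL}\,2^{-o(L)}. \tag{1}$$

Suppose that there is no such cover. By Lemma 3, every completion with at most $k$ active voters has a Condorcet winner other than $z$. Whatever $r$ does on the remaining completions,
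$$\Pr(\mathrm{Win}(z))\ \le\ (t\alpha)^{k+1}\ =\ 4^{-(k+1)L}\,2^{o(L)}. \tag{2}$$

Both bounds are computable in polynomial time, and their ratio is $4^L2^{-o(L)}>2^{2m/3}$. So an estimate within a factor $2^{m/3}$ decides the instance.

Finally, if all $t$ set voters are fully active, then $z$ beats $a$ because $t\ge k$. It also beats every element, because every element lies in some set. Hence, $\Pr(\mathrm{Win}(z))>0$ in every instance. □

*Proof of Theorem 5(2) for partial profiles.* Pick a dummy $d$, and change one target margin to $M(d,z)=2t+1$. Consider a completion with at most $k$ active voters. If its Condorcet winner was not $z$, that candidate remains the Condorcet winner. If it was $z$, there is now a paradox: $d$ beats $z$, $a$ beats $d$, and $z$ beats everyone else. Therefore, (1) and (2) hold with $\mathrm{Paradox}$ in place of $\mathrm{Win}(z)$. □

## The Probability of Losing

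We now prove Theorem 4. Defensibility forces the outcome only when certain margins are well separated, so we start from a gap version of Set Cover.

### Sparse Covering Instances

Call an instance *linear* if every two elements lie together in at most one set. Hardness of approximation for such instances is known (Guruswami and Sandeep 2022). We include a proof of the form we need.

**Lemma 4.** *For linear instances, it is NP-hard under randomized reductions to distinguish those that have a cover of size $k$ from those that have no cover of size at most $10k$.*

*Proof.* For every $f\ge3$ and $\eta>0$, vertex cover in $f$-uniform hypergraphs has an NP-hard gap of $f-1-\eta$ (Dinur et al. 2005). Take $f=22$. Then it is NP-hard to distinguish instances with a cover of size $k_0$ from instances with no cover of size at most $20k_0$, where each of the $q$ elements lies in $f$ of the $t$ sets.

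Let $Q=10(2^{f+4}ftq)^2$ and $H=2^{f+4}tQ$. Make $Q$ copies of each set and $H$ copies of each element. For every set containing $u$, each copy of $u$ independently joins one uniformly random copy of that set. Put $k=k_0Q$. A cover of size $k_0$ yields a cover of size $k$.

Suppose instead that there is no cover of size at most $20k_0$. Fix a family of at most $10k$ set copies. Fewer than $20k_0$ sets have more than half of their copies in the family, so some element $u$ lies in none of those sets. Each copy of $u$ is uncovered with probability at least $2^{-f}$, independently. By the Chernoff bound, at least $8tQ$ copies are uncovered, except with probability $e^{-2tQ}$. There are at most $2^{tQ}$ families, so with probability at least $0.9$ this holds for all of them.

Call a pair of element copies *bad* if they share two set copies. The expected number of bad pairs is at most $(qH)^2f^2/Q^2=Q/10$. With probability at least $0.9$, there are at most $Q$ of them. Delete one member of every bad pair. The result is linear. In the second case, with probability at least $0.8$, every family of at most $10k$ sets still leaves an element uncovered. □

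### The Construction

Take a linear instance of size $N$ with universe $U$, nonempty sets $A_1,\dots,A_t$, and $t\ge2$. The main candidates are $R=U\cup\{w,z\}$.

Each set $A$ has five *set voters*. Their intended order on $R$ is
$$R\setminus(A\cup\{z\})\ \succ\ A\ \succ\ z,$$
with a fixed order inside each block. Applying Lemma 2 to $R$, we add *balancing voters* so that $n$ has the required parity and the intended orders give
$$1\le M(z,w)\le3,\qquad 4\le M(w,u)\le 6,\qquad 7\le M(u,z)\le 9 \tag{3}$$
for all $u\in U$. For two elements $u$ and $u'$, we set aside the five voters of their common set, if there is one. We arrange that all other voters together contribute at most 1 in absolute value to $M(u,u')$. Note that $n\ge10$, and that $n$ does not depend on $L$.

There are also dummy candidates, each *owned* by one voter. A vote is *regular* if it satisfies two conditions:

- It ranks all of $R$ above all dummies owned by other voters.
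- It follows the intended order on $R$, except that a voter of the set $A$ may permute $A\cup\{z\}$.

A voter of $A$ is *active* if she ranks $z$ above some member of $A$. She is *fully active* if she ranks $z$ above all of $A$.

**Lemma 5.** *Suppose that all votes are regular.*

1. *If all five voters of each set in some cover are fully active, then $z$ is the Condorcet winner.*
2. *If the sets of the active voters do not cover $U$, then no candidate other than $w$ is defensible, and $w$ is a Copeland winner.*

*Proof.* By regularity, the first two bounds in (3) remain valid, $M(u,z)\le9$, and $|M(u,u')|\le6$ for all elements $u$ and $u'$. Every main candidate beats every dummy by at least $n-2\ge8$.

In the first case, $M(u,z)\le 9-10<0$ for every $u\in U$, and $z$ also beats $w$.

In the second case, let $u$ be uncovered. Then $M(u,z)\ge7$, while nobody beats $u$ by more than 6. So $z$ is not defensible. Moreover, $w$ beats every element and every dummy by at least 4, while nobody beats $w$ by more than 3. So none of these is defensible either. Finally, $w$ has $m-2$ victories and every other candidate has a defeat, so $w$ is a Copeland winner. □

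It remains to implement the voters. Let $\beta=1/4$ for partial orders, and $\beta=\phi$ for Mallows voters.

**Lemma 6.** *In either model, the voters can be constructed in polynomial time with $m\le N^{C}L$, for a constant $C$ independent of $\gamma$, so that:*

1. *each vote is irregular with probability at most $\beta^{(5k+1)L}2^{o(L)}$;*
2. *each set voter is active with probability at most $\beta^{L/2}2^{o(L)}$;*
3. *each set voter is fully active with probability at least $\beta^{L}2^{-o(L)}$.*

*Proof for partial orders.* A balancing voter casts her intended order, followed by all dummies. A voter of $A$ owns two chains $D$ and $D'$ of $L$ dummies each. She ranks $R\setminus(A\cup\{z\})$ at the top and the dummies of other voters at the bottom, both in a fixed order. Between them are the mutually incomparable chains $A\succ D$ and $D'\succ z$.

All votes are regular. A set voter has between $4^L/(2L+1)$ and $2^{2L+|R|}$ completions, one of which is fully active. In an active completion, $D'$ precedes $D$, so there are at most $m^{|R|}$ active completions. The bounds follow. □

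*Proof of Theorem 4.* Suppose that a cover of size $k$ exists. By Lemma 6, the probability that its $5k$ voters are fully active and all votes are regular is at least
$$\beta^{5kL}2^{-o(L)}-n\beta^{(5k+1)L}2^{o(L)}=\beta^{5kL}2^{-o(L)}.$$
By Lemma 5, this is a lower bound on both $\Pr(\mathrm{Lose}(w))$ and $\Pr(\mathrm{Win}(z))$.

Suppose that no cover has size at most $10k$. By Lemma 5, each of these two events requires an irregular vote or at least $10k+1$ active voters. The same is true of $\mathrm{Lose}(w)$ under Copeland. The probability of this is at most
$$n\beta^{(5k+1)L}2^{o(L)}+2^n\big(\beta^{L/2}2^{o(L)}\big)^{10k+1}\le\beta^{5kL+L/2}\,2^{o(L)}.$$

Since $m\le N^CL$, choosing $\gamma$ large enough makes $m^{1-\epsilon}/L$ tend to zero. An estimate within a factor $2^{m^{1-\epsilon}}$ is then above $\beta^{5kL+L/4}$ in the first case and below it in the second. After amplifying the estimator by taking medians, Lemma 4 gives NP ⊆ BPP. □

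## Approximation Algorithms

We now prove the positive results. The estimator is that of Karp, Luby, and Madras (1989), as adapted to elections by Kenig and Kimelfeld (2019) and Imber and Kimelfeld (2021). What we need to show is that our events occupy a polynomial fraction of a union that this estimator can sample.

### Sampling Conditioned on a Pairwise Contest

For $y\neq x$, let $B(y,x)$ be the event $M(y,x)\ge0$. The union $B(x)=\bigcup_y B(y,x)$ is the event that $x$ is not the Condorcet winner. Let $W(x)=\sum_y\Pr(B(y,x))$, so that $\Pr(B(x))\le W(x)\le m\Pr(B(x))$.

We use two operations on a single voter $i$. The first is an FPRAS for $\Pr(y\succ_i x)$. The second samples a possible vote conditioned on $y\succ_i x$, with inverse-polynomial error in total variation. For partial orders, both follow from approximate counting and sampling of linear extensions (Bubley and Dyer 1999), since the condition only adds a pair to the order.

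**Lemma 7.** *There is an FPRAS for $W(x)$. Moreover, let $E\subseteq B(x)$ be an event that can be tested in polynomial time, and let $K$ be a known polynomial in the input size. If $\Pr(E)=0$ or $W(x)\le K\Pr(E)$, then there is an FPRAS for $\Pr(E)$.*

*Proof.* The event $B(y,x)$ depends only on the $n$ independent bits $[y\succ_i x]$. Estimate the probabilities of both values of each bit within a factor $1+\eta$. This gives the probability of every bit vector within a factor $(1+\eta)^n$.

Dynamic programming over the voters and the number of ones computes the total weight of the vectors with at least $n/2$ ones. It also draws such a vector in proportion to its weight. We then draw each vote conditioned on its bit. Thus, we can estimate $\Pr(B(y,x))$, and sample conditioned on $B(y,x)$, with errors $O(n\eta)$. This proves the first claim.

If $W(x)=0$, return zero. Otherwise, a trial picks $y$ in proportion to $\Pr(B(y,x))$ and draws $\mathbf T$ conditioned on $B(y,x)$. It succeeds if $\mathbf T\in E$ and $y$ is the first candidate with $\mathbf T\in B(y,x)$. With exact operations, the success probability would be $\Pr(E)/W(x)$. If $\Pr(E)=0$, no trial succeeds. Otherwise this ratio is at least $1/K$. It then suffices to take $\eta$ to be a small multiple of $\epsilon/(nK)$ and to run $O(K\epsilon^{-2}\log(1/\delta))$ trials. □

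### An Even Number of Voters

Let $p=\Pr(\mathrm{Paradox})$. The next lemma uses a path argument of the kind common in quantitative social choice (Isaksson, Kindler, and Mossel 2012).

**Lemma 8.** *For an even number of independent voters, some candidate $x$ satisfies $\Pr(B(x))\le(n+1)p$.*

*Proof.* Draw two independent profiles, and turn the first into the second by replacing one vote at a time. The $n+1$ profiles on this path have the same distribution. So, with probability at least $1-(n+1)p$, all of them have Condorcet winners.

Since $n$ is even, a Condorcet winner beats every opponent by at least 2. One vote changes a margin by at most 2, so consecutive profiles cannot have different Condorcet winners. Writing $p_x=1-\Pr(B(x))$, we get
$$1-(n+1)p\ \le\ \sum_x p_x^2\ \le\ \max_x p_x ,$$
where the last step uses $\sum_xp_x\le1$. □

*Proof of Theorems 5(1) and 6(1).* Estimate every $W(x)$ within a factor 2, and let $x$ have the smallest estimate. By Lemma 8, $W(x)\le Kp$ for $K=4m(n+1)$. Since $\mathrm{Paradox}\subseteq B(x)$, Lemma 7 gives an FPRAS for $p$.

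Under $r_{\rm all}$, we have $\Pr(\mathrm{Win}(c))=p_c+p$. If $c\ne x$, then $\mathrm{Paradox}\subseteq\mathrm{Win}(c)\subseteq B(x)$, and Lemma 7 applies again. If $c=x$, then $p_c\ge1-Kp$. Hence $p_c+p\ge1/K$, and direct sampling suffices. □

### Losing under the Parity Rule

*Proof of Theorem 6(2) for partial profiles.* We have $\mathrm{Lose}(c)\subseteq B(c)$. Let $\mathbf T\in B(c)\setminus\mathrm{Lose}(c)$. Then $\mathbf T$ has no Condorcet winner, and $c$ wins by parity.

A *legal swap* exchanges two adjacent candidates in one vote that are incomparable in that voter's partial order. It changes the parity, so afterwards $c$ either is the Condorcet winner or loses. At most $nm\,|\mathrm{Lose}(c)|$ completions are one legal swap away from a completion in which $c$ loses.

In each remaining $\mathbf T$, every legal swap makes $c$ the Condorcet winner. If there is no legal swap, then $\mathbf T$ is the only completion. Otherwise, $c$ fails to beat exactly one candidate $y$, and every legal swap moves $c$ above $y$.

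We claim that $y$ determines $\mathbf T$. A voter whose order is not total has a legal swap, so $y$ immediately precedes $c$ in her vote. All her other adjacent pairs are comparable. Hence, her vote consists of a chain that ends at $y$, followed by a chain that begins at $c$. The first chain contains exactly $y$ and the candidates above $y$ in her partial order, and this determines the vote.

It follows that $|B(c)|\le(nm+1)|\mathrm{Lose}(c)|+m$. The distribution over completions is uniform, so Lemma 7 applies with $K=m(nm+m+1)$. □

## Elections over RIM Voters

### Hardness for RIM Profiles

The reduction for partial profiles moves a whole chain of candidates at once, whereas RIM makes an independent choice for each candidate. We therefore use a different construction, in which an insertion at a fixed position detects that three rare choices have all occurred.

*Proof of Theorem 3(2), and of Theorem 5(2) for RIM.* We reduce from Exact Cover by 3-Sets. Let $U=\{u_1,\dots,u_q\}$ with $q=3k$, and let $A_1,\dots,A_t$ be triples whose union is $U$. The candidates are $U\cup\{y,z,d_1,d_2\}$. Put $\theta=2^{-(3t+m+1)}$. Voter $i$ builds her vote as follows.

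1. She appends the elements of $U\setminus A_i$ by increasing index, and then $d_1,d_2,z$.
2. She inserts the elements of $A_i$ by decreasing index. Each goes to the top with probability $1-\theta$, and is *dropped* to the bottom with probability $\theta$.
3. She inserts $y$ at position $q+1$.

If she drops $f$ elements, then $z$ is at position $q-f+3$ before the last step. Hence, $z\succ_i y$ exactly when $f=3$. The undropped elements keep their relative order and precede both $y$ and $z$. The dropped elements follow both.

By Lemma 2, we add deterministic votes so that $n$ is odd and the profile without drops has
$$M(u_j,u_l)=1\ \ (j<l),\qquad M(u_j,y)=M(u_j,z)=1,\qquad M(y,z)=2k-1 .$$
We also let every member of $U\cup\{y,z\}$ beat $d_1$ and $d_2$ by $2t+1$, so that it beats them in every outcome.

Suppose that some element is never dropped, and let $u_j$ be the first such element. No comparison changes against $u_j$, so it beats $y$, $z$ and all later elements. Every $u_l$ with $l<j$ is dropped by some voter, who would otherwise rank it above $u_j$. So $u_j$ beats $u_l$ as well, and is the Condorcet winner.

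Suppose now that every element is dropped at least once. Then $y$ and $z$ beat all elements. The Condorcet winner is $z$ if at least $k$ voters drop their entire triple, and it is $y$ otherwise.

Thus, a Condorcet winner always exists. The candidate $z$ wins when all $3t$ possible drops occur, and it can win with at most $3k$ drops exactly when an exact cover exists. If one exists, then
$$\Pr(\mathrm{Win}(z))\ge\theta^{3k}(1-\theta)^{3t}\ge\theta^{3k}/2 .$$
Otherwise, $\Pr(\mathrm{Win}(z))\le2^{3t}\theta^{3k+1}$. The ratio of these bounds is $2^m$, which proves Theorem 3(2).

Finally, change one target margin to $M(d_1,z)=2t+1$. The outcomes in which $z$ was the Condorcet winner become exactly the outcomes with a paradox, so the same bounds prove Theorem 5(2). □

### Hardness for Mallows Profiles

*Proof of Lemma 6 for Mallows voters.* By the insertion probabilities, a candidate overtakes at least $s$ of its predecessors in the reference ranking with probability at most $\phi^s$. Reversing both the reference and the vote preserves the number of inversions. So the same bound holds for being overtaken by at least $s$ successors.

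Suppose that two candidates have $d$ others between them in the reference, and that the vote inverts the two. Each of the $d$ candidates then either overtakes the first or is overtaken by the second. Hence,
$$\Pr(\text{the pair is inverted})\le2\phi^{d/2}. \tag{4}$$

A *long gap* is a run of $(10k+2)L$ dummies owned by the voter. The reference ranking of a balancing voter is her intended order, with a long gap after each main candidate. The reference ranking of a voter of $A$ begins with $R\setminus(A\cup\{z\})$, with a long gap after each member. It continues with $A$, then $L$ of her own dummies, then $z$, and then a long gap. Every reference ranking ends with the dummies of the other voters. In total, $m=O(n|R|kL)$.

An irregular vote inverts a pair that is separated by a long gap. By (4), this has probability at most $2m^2\phi^{(5k+1)L}$. Similarly, a set voter is active with probability at most $2|R|\phi^{L/2}$.

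For the last bound, let $A$ begin at index $j$ of the reference. Suppose that each member of $A$ is inserted at the bottom, and that $z$ is inserted at position $j$. Insertions never decrease the position of an existing candidate, so $z$ precedes all of $A$. These choices have probability at least $(1-\phi)^{|A|+1}\phi^{L+|A|}=\phi^L2^{-o(L)}$. □

### Approximations for RIM Profiles

During the insertion process, the positions of two given candidates form a Markov chain with $O(m^2)$ states. Dynamic programming on this chain computes $\Pr(y\succ_i x)$ and samples the insertions conditioned on this event. So Lemma 7 holds for RIM, and the proofs of Theorems 5(1) and 6(1) apply unchanged.

For Theorem 6(2) over Mallows voters, take $\mathbf T\in B(c)\setminus\mathrm{Lose}(c)$. Some adjacent swap does not raise $c$. For $m\ge3$, every vote has such a swap. For $m=2$, the election is tied, so some voter ranks $c$ first. After this swap, $c$ loses under $r_{\rm par}$, and the probability of the profile has been multiplied by at least $\phi$. Hence $\Pr(B(c))\le(1+nm/\phi)\Pr(\mathrm{Lose}(c))$, and Lemma 7 completes the proof.

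## Conclusions

Over partial profiles and RIM profiles, Condorcet consistency alone makes the winning probability NP-hard to approximate for odd electorates. Together with positive involvement, it also rules out approximating the probability of losing, unless NP ⊆ BPP. In both cases, the obstacle is present even where the zero test is easy. For Mallows voters, our lower bounds cover the defensible rules, and losing under Copeland. We leave open whether Theorem 3 extends to Mallows voters for all Condorcet-consistent rules, and whether the probability of the paradox has an FPRAS for an odd number of Mallows voters.
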